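# Unconditionally Convergent Critic Designs Without a Model or a Second Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Werbos (1998) set two tests for a rule which adapts a Critic. It should have the correct equilibrium for stochastic plants, and it should have a quadratic Liapunov function under every schedule of training states. His designs meet these tests for infinitely small learning rates, using a model of the plant or a second sample from each state. This paper gives a design which uses one sample per step and, in its HDP version, no model. It applies to stochastic plants, linear or not, whenever the Critic is linear in its N weights and can represent the solution. At a finite learning rate, a fixed quadratic Liapunov function never increases in expectation, even when an adversary chooses the states. If the features are also closed under the expected dynamics, the expected sum of squared Bellman errors over T steps is $O(\sqrt T)$, independently of N, at a cost of $O(N\log\log T)$ per step. No method can improve on this rate, even with two samples. The standard one-sample method, GTD2, can be forced up to order $T^{3/5}$ for every choice of constant learning rates.

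## 1. Introduction

The purpose of this paper is to strengthen the main result of Werbos [1] on the adaptation of Critics for a fixed controller. Werbos examined the established methods (HDP, DHP and GDHP) and their Galerkin versions on linear-quadratic problems. The established methods almost never possess quadratic unconditional stability, or "q-stability." The Galerkin versions reach the wrong equilibrium when there is noise. He then offered variants, chiefly HDP0 and HDP2, which avoid both defects.

That result leaves three gaps:

(1) The variants require a model or a simulator of the plant. Werbos considered learning the missing expectation with an auxiliary network instead, but rejected the idea because that network needed on the order of $N^2$ weights [1, section 8.2.4].

(2) Stability is shown only for infinitely small learning rates and, for the recommended variant HDP0, only for deterministic plants.

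(3) The two tests do not ask the Critic to learn anything. A rule which never changes the weights passes both.

The new design closes all three gaps. It is q-stable at a finite learning rate in the stochastic case. For every schedule of states, including one chosen by an adversary who watches the weights, it achieves

$$\mathbb E\sum_{t<T}\big|\text{Bellman error at the state presented at time }t\big|^2=O\big(\sqrt T+\epsilon^2T\big), \tag{1}$$

where $\epsilon$ measures how far the features are from being closed under the expected dynamics. For linear-quadratic problems, $\epsilon=0$. Both terms in equation 1 are unavoidable.

Section 2 reviews earlier work, and section 3 specifies the problem. Section 4 gives the design and the main theorem, which sections 5 and 6 prove. Section 7 proves the lower bounds. Section 8 discusses the scope of the results.

As in [1], $W^*$ denotes the true weights and $M=W-W^*$ the weight error. Angle brackets denote expectation over the current random transition, given the past and the current state, while $\mathbb E$ denotes expectation over the whole history. A superscript "+" marks a value at time t+1. The symbols $|\cdot|$ and $\|\cdot\|$ denote the Euclidean and operator norms. The letter c denotes positive absolute constants, which may change from line to line.

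## 2. Earlier Work and Its Limitations

### 2.1. The Designs of 1998

HDP2, the two-sample method of Baird [2], estimates the Bellman error and its gradient from two independent successors of the same state. This makes it a true stochastic gradient method. A physical plant, however, supplies only one successor.

HDP0 replaces the second sample by a deterministic forecast. Its stability does not extend to the stochastic case, even with a perfect model. Consider the scalar plant $x'=Ax+w$, with $|A|<1$ and noise variance $Q>0$, and put $d=(1-A^2)x^2$. Equations 71 and 75 of [1], which define HDP0 here, give

$$\langle\partial_tM\rangle=d\,(Q-d)\,M. \tag{2}$$

Thus the mean error grows exponentially if we keep presenting a state with $0<d<Q$.

### 2.2. Gradient Temporal Difference Methods

The main later advance was GTD2 [3]. It uses one sample and O(N) operations per step, and it trains one auxiliary vector to predict the Bellman error. For infinitely small learning rates it passes both tests of [1], if the auxiliary vector is included in the Liapunov function.

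The convergence theory of this family assumes that states come from a fixed distribution or an ergodic Markov chain [3–5]. The same is true of the parameter-free version [6]. Section 7.2 will show that GTD2 really is slower than equation 1 when that assumption is dropped.

### 2.3. Results for Arbitrary Schedules

Worst-case analyses of temporal difference and residual methods [7,8] allow arbitrary data. They control sampled errors, which include the variance of the transition. They do not drive the expected Bellman error to zero for a noisy plant.

The closest guarantees come from the two-timescale posterior methods of Agarwal and Zhang [9] and Foster et al. [10], as improved by Liu, Wei and Zimmert [11]. These control the true squared Bellman error on adaptively chosen data, under a closure assumption ("Bellman completeness"). They apply to general classes of Critics, and they can do better than $\sqrt T$ when the class is fixed and T is large. However, they maintain distributions over the whole class, and for linear Critics their bounds grow with N. The related online instrumental variable methods [12,13] store matrices when only one sample is available.

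We know of no earlier one-sample method which attains equation 1 for arbitrary schedules with nearly linear storage.

### 2.4. Sources of the Ideas Used Here

Multiplying the gradient by a learned forecast of the error is the idea of GTD2. Writing a weight as a sum of fast and slow parts goes back to Hinton and Plaut [14]; see also [15]. Reducing noise by working with differences at about $\log\log$ many nested scales resembles nested variance reduction [16]. The tracking lemma in section 6.1 is a variant of the worst-case analysis of LMS [17]. The "fund" below comes from coin betting [18], which was applied to gradient TD in [6], and its update uses Catoni's function $1+X+X^2/2$ [19]. The contribution here is a way of coupling these devices which yields the theorem of section 4.3.

## 3. Specification of the Problem

### 3.1. Critics, Schedules and Assumptions

At each time $t=0,1,\dots$, a *schedule* presents a state $x$. It may use the entire past, including all of the learner's weights. The plant then makes one random transition from $x$ to $x'$.

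We assume that the Critic is linear in its weights $W\in\mathbb R^N$. The sampled error then has the form

$$e(W)=U-\psi^TW, \tag{3}$$

where the vector $U\in\mathbb R^k$ and the $N\times k$ matrix $\psi$ are computed from the transition. In HDP, with $\hat J(x)=W^T\varphi(x)$ and interest rate r, we have k=1, U is the cost, and $\psi=\varphi(x)-\varphi(x')/(1+r)$. In DHP and GDHP the error is a vector, and forming it requires the plant's Jacobian, as usual.

The learner also has an $N'\times k$ matrix of features $\phi=\phi(x)$, which it uses to forecast errors. Normally these are the Critic's own features, and $N'=N$. The following assumptions refer to every presented state.

**A1 (scaling).** $\|\phi\|\le1$ and $\langle|U|^2+\|\psi\|^2\rangle\le1$.

**A2 (a solution exists).** There is a fixed $W^*$ with $\langle e(W^*)\rangle=0$. We write $D=1+|W^*|^2$.

**A3 (approximate closure).** There is a fixed matrix L with $\|L\|\le\ell$ and $\|\langle\psi\rangle^T-\phi^TL\|\le\epsilon$.

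The learner does not know $W^*$, L, $\ell$ or $\epsilon$. Assumption A3 will be used only for convergence. Nothing is assumed about excitation, mixing or stationarity.

### 3.2. Three Tests

(1) **Correct equilibrium.** There is a setting of the learner's variables, with $W=W^*$, at which every expected update is zero at every state.

(2) **Q-stability at a finite learning rate.** There is a quadratic form $\Lambda$ which dominates a positive multiple of $|M|^2$ and satisfies $\langle\Lambda^+\rangle\le\Lambda$ at every step. As with GTD2, $\Lambda$ may involve auxiliary variables.

(3) **Unconditional convergence.** Let $\bar e(t)=\langle e(W(t))\rangle$ be the true Bellman error of the current Critic at the presented state. We require that

$$B(T)=\mathbb E\sum_{t<T}|\bar e(t)|^2 \tag{4}$$

grow more slowly than T, uniformly over all schedules.

### 3.3. HDP, DHP and GDHP Applied to Linear Systems

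The problems of [1] satisfy all three assumptions. Let $x'=Ax+w$, where A has spectral radius less than one and w has mean zero, covariance Q and a finite fourth moment. Let the cost be $x^TVx$, and let $C^*=V+A^TC^*A$. Choose any number

$$\kappa\ge1+\|V\|+2\|A\|^2+2\langle|w|^4\rangle^{1/2}.$$

For HDP, take $W=(C,U_0)$ with the Frobenius norm, so that the average cost $U_0$ is learned as well. Normalize the usual error and features:

$$e=\frac{x^TVx+x'^TCx'-x^TCx-U_0}{\kappa(1+|x|^2)},\qquad \phi=\frac{(xx^T,1)}{1+|x|^2}. \tag{5}$$

A1 follows from $|x'|^2\le2\|A\|^2|x|^2+2|w|^2$. A2 holds with $W^*=(C^*,\mathrm{Tr}(C^*Q))$. A3 holds with $\epsilon=0$ and $\ell=1$, for

$$L(C,U_0)=\big(C-A^TCA,\ U_0-\mathrm{Tr}(CQ)\big)/\kappa.$$

For DHP, take $W=C$ and

$$e=\frac{Vx+A^TCx'-Cx}{\kappa\sqrt{1+|x|^2}},\qquad \phi^Tu=\frac{ux}{\sqrt{1+|x|^2}},$$

where u is a square matrix. The assumptions hold in the same way, with $L(C)=(C-A^TCA)/\kappa$. GDHP, in the form studied in [1], is the same with C restricted to symmetric matrices.

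## 4. A New Method for Critic Adaptation

### 4.1. The Idea

Ideally we would move W along $\psi\bar e$. We may replace $\bar e$ by a forecast made before the transition, since such a forecast is uncorrelated with the noise in $\psi$. The difficulty is that the quantity being forecast moves whenever W moves. A slow forecaster lags behind it, and a fast one absorbs too much noise.

The design therefore splits W into a large, slowly moving part and several small, quickly moving parts, each with its own forecaster. The noise associated with a small part is itself small, so its forecaster can afford a large learning rate.

The design also keeps a scalar "fund," $q^2$, which is staked on the forecasts and sets the size of the weight changes. To first order, any expected increase in the weight error is paid for by an equal loss from the fund. This gives stability however poor the forecasts may be.

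### 4.2. Details of the Design

Choose $m_0\ge16$ and define $m_{j+1}=m_j^{3/2}$. Choose a learning rate $0<\alpha\le1/m_1$, and let $K\ge1$ be the largest integer with $m_K\le1/\alpha$. Define

$$\gamma_j=\alpha^2m_j,\qquad \beta_j=\alpha\,m_j^{3/4},\qquad \omega_j=2-2^{-j}. \tag{6}$$

For $j\le K$ we have $\gamma_j\le\alpha\le1/64$ and $\beta_j\le1/2$. Also $\gamma_{K+1}>\alpha$.

The learner stores *traces* $v_0,\dots,v_K\in\mathbb R^N$ and *forecasters* $u_0,\dots,u_K\in\mathbb R^{N'}$, all initially zero. It also stores a scalar $q>0$, initially 1. Put $v_{K+1}=0$ and $d_j=v_j-v_{j+1}$. The Critic weights are

$$W=\sum_{j=0}^K2^{-j}v_j=\sum_{j=0}^K\omega_jd_j. \tag{7}$$

Each time step has three stages.

(1) On seeing the state, compute

$$p=\sum_{j=0}^K\omega_j\phi^Tu_j,\qquad \rho=\sqrt{1+|W|^2+q^2},\qquad s=\frac{p}{\max(\rho,|p|)},\qquad h=\frac{q^2s}{\rho}. \tag{8}$$

(2) On seeing the transition, compute $e=e(W)$ and

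$$g=\alpha\psi h,\qquad X=\alpha s^T(2e/\rho-s),\qquad y_0=U-\psi^Td_0,\qquad y_j=-\psi^Td_j\quad(j\ge1). \tag{9}$$

(3) Update:

$$v_0^+=v_0+g,\qquad v_j^+=(1-\gamma_j)(v_j+g)\quad(1\le j\le K), \tag{10}$$

$$u_j^+=(1-\gamma_j)\big(u_j+\beta_j\phi\,(y_j-\phi^Tu_j)\big)\quad(0\le j\le K), \tag{11}$$

$$(q^+)^2=q^2\,(1+X+X^2/2). \tag{12}$$

The last factor is always positive. One step requires O(K) passes through $\psi$ and $\phi$. When k=1 and $N'=N$, both time and storage are O(KN).

### 4.3. The Main Theorem

**Theorem 1.** *Assume A1 and A2. The following statements hold for every schedule.*

*(a) The design has correct equilibrium.*

*(b) The quadratic form*

$$\Lambda=|v_0-W^*|^2+\sum_{j=1}^K2^{-j}|v_j|^2+q^2 \tag{13}$$

*satisfies $|M|^2\le2\Lambda$ and $\langle\Lambda^+\rangle\le\Lambda$. Moreover, $\mathbb E|M(t)|^2\le2D$ for all t, and W is bounded almost surely. With probability at least $1-21\alpha$, the bound $|M(t)|^2\le6D$ holds for all t simultaneously. The forecasters are bounded in mean square.*

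*(c) If A3 also holds, then for every T,*

$$B(T)\le c\,m_0\,D^2\big((1+\ell^2)\alpha+\epsilon^2\big)\big(T+\alpha^{-2}\big). \tag{14}$$

Two choices of the parameters are of special interest.

First, take $m_0=16$ and $\alpha=T^{-1/2}$, for $T\ge4096$. This gives equation 1, with $K\le\log_{3/2}\log_{16}\sqrt T$. For $T=10^{12}$, four traces and four forecasters suffice. If T is unknown, we may restart at the times $4^i$ ($i\ge6$) with $\alpha=2^{-i}$. Summing equation 14 over these periods gives the same order at every horizon.

Second, suppose that we insist on a cost of strictly O(N). Fix $0<\eta\le1/3$, and take $m_0=T^\eta$ and $\alpha=T^{-1/2}$, for large T. Then $K\le\log_{3/2}(1/(2\eta))$ is a constant, and $B(T)=O(T^{1/2+\eta})$ when $\epsilon=0$.

## 5. Is the New Method Q-Stable?

This section proves parts (a) and (b). It uses only A1 and A2. We write $e^*=e(W^*)$ and $\tilde v_j=v_j+g$.

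### 5.1. Correct Equilibrium

Let $v_0=W^*$, and let all other traces and all forecasters be zero. Then $W=W^*$, and p, s, h, g and X all vanish. Hence the traces and q do not change. Also $y_j=0$ for $j\ge1$, and $\langle y_0\rangle=\langle e^*\rangle=0$. Hence the expected change in each forecaster is zero. This proves (a).

### 5.2. The Liapunov Inequality

We have $M=(v_0-W^*)+\sum_{j\ge1}2^{-j}v_j$, and the coefficients sum to less than 2. The Cauchy-Schwarz inequality therefore gives

$$|M|^2\le2(\Lambda-q^2). \tag{15}$$

By A1 and the same inequality, $\langle|e|^2\rangle\le1+|W|^2\le\rho^2$ and $\langle|e^*|^2\rangle\le D$. Since $q\le\rho$ and $|s|\le1$, it follows that

$$|h|^2\le q^2|s|^2,\qquad \langle|g|^2\rangle\le\alpha^2q^2|s|^2,\qquad \langle X^2\rangle\le9\alpha^2|s|^2. \tag{16}$$

We now follow $\Lambda$ through one step.

Adding g to every trace raises $\Lambda$ by at most $2g^TM+2|g|^2$. Since $\psi^TM=e^*-e$, the first of these terms equals $2\alpha h^T(e^*-e)$. The decay in equation 10 then lowers $\Lambda$ by at least $\sum_{j\ge1}2^{-j}\gamma_j|\tilde v_j|^2$. Finally, equation 12 changes $q^2$ by

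$$q^2X+\tfrac12q^2X^2=2\alpha h^Te-\alpha q^2|s|^2+\tfrac12q^2X^2.$$

The terms in $h^Te$ cancel. Thus, on every sample path,

$$\Lambda^+-\Lambda\le2\alpha h^Te^*+Y-\alpha q^2|s|^2-\sum_{j=1}^K2^{-j}\gamma_j|\tilde v_j|^2, \tag{17}$$

where $Y=2|g|^2+q^2X^2/2$.

The vector h is computed before the transition, so A2 gives $\langle h^Te^*\rangle=0$. Equation 16 gives

$$\langle Y\rangle\le\tfrac{13}2\alpha^2q^2|s|^2\le\tfrac12\alpha q^2|s|^2. \tag{18}$$

Therefore

$$\langle\Lambda^+\rangle\le\Lambda-\tfrac12\alpha q^2|s|^2-\sum_{j=1}^K2^{-j}\gamma_j\langle|\tilde v_j|^2\rangle\le\Lambda. \tag{19}$$

So $\Lambda$ is a nonnegative supermartingale with $\Lambda(0)=D$. It is bounded almost surely, and $\mathbb E\Lambda(t)\le D$. Equation 15 transfers these facts to M.

Summing equation 19 over all time and using equation 16, we obtain

$$\mathbb E\sum_tq^2|s|^2\le\frac{2D}\alpha,\qquad \mathbb E\sum_t|g|^2\le2\alpha D,\qquad \mathbb E\sum_t|\tilde v_j|^2\le\frac{2^jD}{\gamma_j}\quad(1\le j\le K). \tag{20}$$

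The last bound also holds for $v_j$, because $v_j(0)=0$ and $|v_j^+|\le|\tilde v_j|$.

### 5.3. Large Excursions Are Rare

Let $Z(t)$ be the sum of $2\alpha h^Te^*$ over times before t. This is a martingale. Let S be the sum of Y over all times. Equations 16, 18 and 20 give

$$\mathbb EZ(t)^2\le4\alpha^2D\cdot\frac{2D}\alpha=8\alpha D^2,\qquad \mathbb ES\le13\alpha D.$$

By equation 17, $\Lambda(t)\le D+Z(t)+S$.

Doob's maximal inequality bounds the probability of $\sup_tZ(t)>D$ by $8\alpha$. Markov's inequality bounds the probability of $S>D$ by $13\alpha$. Outside these two events, $\Lambda\le3D$ at all times, and so $|M|^2\le6D$.

We will need one further consequence. Write $(z)_+=\max(z,0)$. Since $(Z-D)_+\le Z^2/(4D)$,

$$\mathbb E\big(\Lambda(t)-2D\big)_+\le2\alpha D+13\alpha D=15\alpha D. \tag{21}$$

Finally, $\|I-\beta_j\phi\phi^T\|\le1$, so equation 11 gives $|u_j^+|\le(1-\gamma_j)|u_j|+\beta_j|y_j|$. The traces are bounded in mean square, and by A1 so are the $y_j$. By Minkowski's inequality, the $u_j$ are bounded in mean square as well. This completes the proof of (b). QED.

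## 6. Does the New Method Converge to the Right Answer?

This section proves part (c). Sections 6.1 and 6.2 show that p is an accurate forecast of $\bar e$. Section 6.3 shows that accurate forecasts of large errors would make the fund grow, which stability forbids. Section 6.4 completes the bound.

All sums over time now run over $t<T$. We define

$$\Gamma=D\big((1+\ell^2)\alpha+\epsilon^2\big)\big(T+\alpha^{-2}\big).$$

### 6.1. Lemma on Tracking

Put $b_0=d_0-W^*$, and $b_j=d_j$ for $j\ge1$. Then $y_0=e^*-\psi^Tb_0$ and $y_j=-\psi^Tb_j$ for $j\ge1$. Hence $\langle y_j\rangle=-\langle\psi\rangle^Tb_j$ for every j. Define

$$f_j=\phi^Tu_j-\langle y_j\rangle,\qquad F_j=\mathbb E\sum_t|f_j|^2,\qquad r_j=b_j^+-(1-\gamma_j)b_j.$$

**Lemma.** *For $0\le j\le K$,*

$$F_j\le\frac{\ell^2|b_j(0)|^2}{\beta_j}+\mathbb E\sum_t\left(2\epsilon^2|b_j|^2+\beta_j|y_j|^2+\frac{\ell^2|r_j|^2}{\gamma_j\beta_j}\right). \tag{22}$$

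Proof: Drop the subscript j. Let $z=u+Lb$ and $\tilde z=z+\beta\phi(y-\phi^Tu)$. By A3,

$$\phi^Tz=f-\zeta,\qquad\text{where }\zeta=(\langle\psi\rangle^T-\phi^TL)\,b\ \text{ and }\ |\zeta|\le\epsilon|b|.$$

Also $\langle y-\phi^Tu\rangle=-f$ and $\langle|y-\phi^Tu|^2\rangle\le|f|^2+\langle|y|^2\rangle$. Therefore

$$\langle|\tilde z|^2\rangle\le|z|^2-2\beta f^T(f-\zeta)+\beta^2|f|^2+\beta^2\langle|y|^2\rangle.$$

Using $2f^T\zeta\le\frac12|f|^2+2|\zeta|^2$ and $\beta\le\frac12$, we get

$$\langle|\tilde z|^2\rangle\le|z|^2-\beta|f|^2+2\beta\epsilon^2|b|^2+\beta^2\langle|y|^2\rangle. \tag{23}$$

Equation 11 gives $z^+=(1-\gamma)\tilde z+Lr$. By convexity of the squared norm,

$$|z^+|^2\le(1-\gamma)|\tilde z|^2+\gamma\,|Lr/\gamma|^2\le|\tilde z|^2+\ell^2|r|^2/\gamma. \tag{24}$$

Combine equations 23 and 24, take expectations, sum over time, and divide by $\beta$. Since $z(0)=Lb(0)$, the result is equation 22. QED.

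### 6.2. Accuracy of the Forecast

The increment g cancels in the difference of two consecutive traces. Thus equation 10 gives

$$r_0=\gamma_0b_0+\gamma_1\tilde v_1,\qquad r_j=(\gamma_{j+1}-\gamma_j)\tilde v_{j+1}\quad(1\le j<K),\qquad r_K=(1-\gamma_K)g. \tag{25}$$

The rates in equation 6 were chosen so that

$$\frac{\beta_j}{\gamma_j}=\frac{\gamma_{j+1}}{\gamma_j\beta_j}=\frac{m_j^{-1/4}}\alpha. \tag{26}$$

First consider $1\le j\le K$. Here $b_j(0)=0$ and $\langle|y_j|^2\rangle\le|b_j|^2$. Equations 20 and 25 give

$$\mathbb E\sum_t|b_j|^2\le\frac{6\cdot2^jD}{\gamma_j},\qquad \mathbb E\sum_t|r_j|^2\le2^{j+1}D\gamma_{j+1}.$$

For $j=K$, the second bound uses $\gamma_{K+1}>\alpha$. Substituting into equation 22 and using equation 26,

$$F_j\le2^jD\left(\frac{12\epsilon^2}{\alpha^2m_j}+\frac{(6+2\ell^2)\,m_j^{-1/4}}\alpha\right)\le12\cdot2^jm_j^{-1/4}\,\Gamma. \tag{27}$$

Next consider $j=0$. Here $|b_0(0)|^2\le D$. By Cauchy-Schwarz, $|b_0|^2=|(v_0-W^*)-v_1|^2\le3\Lambda$. Hence $\mathbb E|b_0|^2\le3D$ and $\mathbb E|y_0|^2\le2D+6D=8D$. Equations 20 and 25 give

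$$\mathbb E\sum_t|r_0|^2\le6\gamma_0^2DT+4\gamma_1D.$$

Substituting into equation 22,

$$F_0\le\frac{\ell^2D}{\beta_0}+6\epsilon^2DT+8\beta_0DT+\ell^2D\left(6\alpha m_0^{1/4}T+\frac{4m_0^{-1/4}}\alpha\right)\le8m_0\Gamma. \tag{28}$$

By equations 7 and 9, $\sum_j\omega_jy_j=e$. Hence $p-\bar e=\sum_j\omega_jf_j$, with $\omega_j\le2$. Since $m_j^{1/4}\ge2^{(3/2)^j}$, the series $\sum_j(2^jm_j^{-1/4})^{1/2}$ is bounded by an absolute constant. Minkowski's inequality now gives

$$\mathbb E\sum_t|p-\bar e|^2\le\Big(2\sum_{j=0}^K\sqrt{F_j}\Big)^2\le c\,m_0\Gamma. \tag{29}$$

### 6.3. What the Fund Tells Us

For every real X,

$$\log(1+X+X^2/2)\ge-\log(1-X+X^2/2)\ge X-X^2/2.$$

The first inequality holds because the two quadratics have product $1+X^4/4\ge1$. The second is $\log(1+z)\le z$. Applying this to equation 12,

$$\sum_t(X-X^2/2)\le\log q(T)^2\le\Lambda(T). \tag{30}$$

From equation 9,

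$$\langle X\rangle=\alpha\big(|\bar e/\rho|^2-|s-\bar e/\rho|^2\big).$$

The vector $\bar e/\rho$ lies in the unit ball, and s is the projection of $p/\rho$ onto that ball. Hence $|s-\bar e/\rho|\le|p-\bar e|/\rho\le|p-\bar e|$. Taking expectations in equation 30, and using equations 16 and 29,

$$\mathbb E\sum_t|\bar e/\rho|^2\le\frac D\alpha+\frac92\alpha T+\mathbb E\sum_t|p-\bar e|^2\le c\,m_0\Gamma. \tag{31}$$

### 6.4. Removing the Normalization

By equation 15,

$$\rho^2\le1+2|W^*|^2+2|M|^2+q^2\le2D+4\Lambda\le10D+4(\Lambda-2D)_+.$$

Since $|\bar e/\rho|\le1$, it follows that

$$|\bar e|^2\le10D\,|\bar e/\rho|^2+4(\Lambda-2D)_+.$$

Summing over time and using equations 21 and 31,

$$B(T)\le c\,m_0D\,\Gamma+60\alpha DT\le c\,m_0D\,\Gamma.$$

This is equation 14, and it completes the proof of Theorem 1. QED.

## 7. Could Other Methods Do as Well or Better?

Every problem in this section satisfies A1–A3 with $D\le2$ and $\ell\le1$.

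### 7.1. No Method Improves the Rate

**Theorem 2.** *Fix T and any method, with no limit on its cost.*

*(a) There is a problem with $\epsilon=0$ on which $B(T)\ge\sqrt T/512$, even if the method receives two independent samples at each step.*

*(b) If the method receives one sample at each step and $0<\epsilon\le1/2$, there is a problem on which $B(T)\ge\epsilon^2T$.*

Part (a) is the usual two-point testing argument. Part (b) is a version of the observation that Bellman errors cannot in general be learned from single samples [20, section 11.6].

Proof of (a): Take a lookup table with $N=\lceil\sqrt T\rceil$ states, each leading to a terminal state. Present them in cyclic order. At state i, let $\phi$ be the i-th unit vector, let $\psi=\phi/2$, and let $U=\pm\frac12$ with mean $W_i^*/2$. Draw the weights $W_i^*=\pm\Delta$ independently with equal probabilities, where $\Delta=1/(4\sqrt N)$.

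Each state yields at most 2N samples. The relative entropy between the two possible laws of these samples is at most

$$2N\Delta\log\frac{1+\Delta}{1-\Delta}\le8N\Delta^2=\tfrac12.$$

By Pinsker's inequality their total variation distance is at most 1/2. So at each visit, $W_i$ fails to have the correct sign with probability at least 1/4, and then $\bar e^2\ge\Delta^2/4$. The average of B(T) over $W^*$ is therefore at least $T/(256N)\ge\sqrt T/512$.

Proof of (b): Take $N=k=1$ and $\phi=0$, and present T different states once each. Let

$$\psi=\epsilon(\xi+\xi'),\qquad U=\epsilon(\xi-\xi'),\qquad \xi,\xi'\in\{-1,1\}.$$

In a first family of problems, $\xi$ is a fixed unknown sign attached to the state, and $\xi'$ is fair noise. Then $W^*=1$ and $\bar e^2=\epsilon^2(1-W)^2$. In a second family the roles are reversed, so that $W^*=-1$ and $\bar e^2=\epsilon^2(1+W)^2$. Both satisfy A3 with $L=0$.

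If the attached signs are drawn uniformly, the data have the same law in both families. Averaging over the two families, each step contributes $\epsilon^2\,\mathbb E(1+W^2)\ge\epsilon^2$. QED.

### 7.2. GTD2 Does Not Attain the Rate

In our notation, GTD2 [3] with constant learning rates $\alpha,\beta\in(0,1]$ starts from $W=u=0$ and iterates

$$h=\phi^Tu,\qquad W^+=W+\alpha\psi h,\qquad u^+=u+\beta\phi(e-h). \tag{32}$$

**Theorem 3.** *For all sufficiently large T and all $\alpha,\beta\in(0,1]$, there is a problem with $N=3$ and $\epsilon=0$, and a schedule, on which GTD2 has $B(T)\ge cT^{3/5}$.*

Proof: Use the states $x\in\mathbb R^3$ with $|x|\le1$ and $x_1\in\{0,\frac12\}$. Let the plant be $x'=(0,x_2,x_3)$, with $\hat J=W^Tx$, $\phi=x$ and $r=0$. Then $\psi=(x_1,0,0)$. Let $U=\theta/2$ when $x_1=\frac12$, and let U be a fair random sign when $x_1=0$. Here $\theta$ is 0 or 1. The assumptions hold with $W^*=(\theta,0,0)$ and $L=\mathrm{diag}(1,0,0)$. In this proof, subscripts on x, u and W denote coordinates.

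*Case 1: $\alpha\le T^{-3/5}$ or $\alpha\beta\le T^{-6/5}$.* Take $\theta=1$, and always present $(\frac12,0,0)$. Then

$$e=(1-W_1)/2,\qquad h^+=h+\beta(e-h)/4,\qquad W_1^+=W_1+\alpha h/2.$$

By induction, for $t\le T^{3/5}$,

$$0\le h\le\min(1/2,\ \beta t/8),\qquad 0\le W_1\le\min(\alpha t/4,\ \alpha\beta t^2/16)\le1/4.$$

Thus $e\ge3/8$ throughout this period, which proves the claim in this case.

*Case 2: neither inequality holds.* Then

$$1/\alpha<T^{3/5},\qquad 1/\alpha<\beta T^{6/5},\qquad 1/\alpha^2<\beta T^{9/5}. \tag{33}$$

Take $\theta=0$ and put $H=\beta\sqrt T$. The schedule first stores noise in u, and then uses it to steer W.

For the first $\lceil T/2\rceil$ steps, present a unit vector with $x_1=0$ which is orthogonal to u. Then h, W and $u_1$ remain zero, while $|u|^2$ grows by $\beta^2$ at each step. At the end of this period, $|u|^2\ge H^2/2$.

Number the remaining steps $\tau=0,1,\dots$, and take $x_1=\frac12$, so that $e=\bar e=-W_1/2$. We will choose $(x_2,x_3)$ so as to force

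$$W_1(\tau)=\mu\sin(\tau/P),\qquad \mu=T^{-1/5}/12,\qquad P=T^{7/10}.$$

This requires $h=(2/\alpha)(W_1^+-W_1)$. For these values of h and e, and for sums over any initial part of this period, equation 33 gives

$$|h|\le\frac H6,\qquad \sum h^2\le\frac{\beta T}{36},\qquad \Big|\sum h\Big|\le\frac{\sqrt T}6,\qquad \Big|\sum e\Big|\le\frac{\sqrt T}6,\qquad \sum he\ge-\frac{\beta T}{288}.$$

The first two bounds use $|h|\le2\mu/(\alpha P)$. The third sum telescopes. The fourth bound uses $|\sum\sin(\tau/P)|\le\pi P$. The fifth uses $he\ge-\big((W_1^+)^2-W_1^2\big)/(2\alpha)$.

Suppose that the forcing has succeeded before time $\tau$. Then

$$|u_1|=\frac\beta2\Big|\sum(e-h)\Big|\le\frac H6.$$

Each step changes $|u|^2$ by at least $2\beta h(e-h)$. Therefore

$$u_2^2+u_3^2\ge H^2\left(\frac12-\frac1{144}-\frac1{18}-\frac1{36}\right)\ge\frac{H^2}4.$$

We need $x_2u_2+x_3u_3=h-u_1/2$, whose magnitude is at most H/4. A vector $(x_2,x_3)$ of length at most 1/2 achieves this. The resulting state is admissible, so the forcing succeeds at time $\tau$ as well.

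Finally,

$$B(T)\ge\frac{\mu^2}4\sum_{\tau<\lfloor T/2\rfloor}\sin^2(\tau/P)=\frac{\mu^2}4\left(\frac T4+O(P)\right)\ge cT^{3/5}.$$

QED.

## 8. Interpretation of the Results

The two tests of [1] can be met for noisy plants, at a finite learning rate, from one sample per step. Under closure they can be met together with convergence at the best rate which is independent of N. In this sense the second sample used by HDP2 brings no advantage in the worst case. The auxiliary network with $N^2$ weights is not needed either, since a few auxiliary vectors can do its job. By Theorem 3, even the version with strictly O(N) cost has a better worst-case exponent than GTD2, once $\eta<1/10$.

The results have several limits. The Critic must be linear in its weights and able to represent the solution. Convergence refers to the Bellman errors at the states actually presented, since a schedule which avoids part of the state space may leave some weights undetermined. The Liapunov function includes the traces and the fund, while the forecasters are bounded by a separate argument. Theorem 3 concerns GTD2 as written in equation 32, without projection or averaging. We do not know whether the rate $\sqrt T$ can be attained with a fixed number of stored vectors.

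Finally, as in the formal results of [1], the controller is held fixed. Stability of the total system, with the Action network adapting at the same time, is not claimed here.
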